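# How Much Exclusion Does a Public Project Need? Optimal Strategy-Proof Provision with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a binary public project of fixed cost from which a mechanism may exclude at most $B$ of the $n$ agents, on average over its own randomization. The nonexcludable model is $B=0$ and the excludable model is $B=n$. Valuations are i.i.d. from an arbitrary prior on $[0,1]$. Mechanisms must be strategy-proof (in expectation over their randomization), individually rational and deficit-free at every type profile. For every prior and every fixed $B$, we give a formula for the optimal probability of building as $n\to\infty$. The formula is an upper bound for every $n$. A single sequence of prior-free mechanisms, which discard or refund any surplus, attains it for all priors. The same mechanisms asymptotically maximize the number of consumers and the welfare per capita. Under the uniform prior, the optimum is $1/e$ without exclusion and $1$ if one agent may be excluded.

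For the nonexcludable model we prove three further results. With nonnegative payments and exact budget balance, every randomized mechanism is, up to ties, a lottery over unanimous mechanisms. Under log-concave priors, the conservative equal costs mechanism is optimal for every $n$ among all randomized mechanisms with nonnegative payments. For a divisible project with linear valuations and convex cost, we determine the asymptotically optimal level of provision.

## 1 Introduction

A group that finances a public project from voluntary payments has two ways to make its members pay. It can threaten not to build, and it can threaten to deny access. In the **nonexcludable** model only the first threat is available. In the **excludable** model the second can be used against everybody.

Wang, Guo, Sakurai, Babar and Guo [16] studied both models with i.i.d. valuations. Their objectives were the **expected number of consumers** and the **expected welfare**, and they optimized within the deterministic families characterized by Ohseto [14]. For the nonexcludable model, they showed that Moulin's *conservative equal costs mechanism* [12] is optimal when the density $f$ is log-concave, with a further concavity assumption for welfare. They also observed that its probability of building tends to only $e^{-f(0)}$. For the excludable model, they proved that *serial cost sharing* is optimal in some cases with at most four agents. Beyond those cases they used numerical bounds and neural networks.

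This leaves two questions. Is the poor performance without exclusion caused by the restricted family of mechanisms, or by the problem itself? If it is the problem, how much exclusion is needed to overcome it?

We answer both for large populations and arbitrary priors. The project costs $1$, and the mechanism has an *exclusion allowance* $B$. Let $H(a)=-\ln\Pr(v_i\ge a)$, and put

$$
\lambda=\inf_{0<a\le1}\frac{H(a)}a,\qquad
\rho(\tau)=\sup_{0<a\le 1}\frac{a}{e^{H(a)-\tau a}-1}\quad(0\le\tau<\lambda).
$$

Our main result is that, for fixed $B$ and $n\to\infty$, the optimal probability of building is

$$
\Psi(F,B)=\exp\left(-\int_0^\lambda\bigl(1-B\rho(\tau)\bigr)_+\,d\tau\right).\tag{1}
$$

No strategy-proof, individually rational and deficit-free mechanism exceeds (1) for any $n$, even if it randomizes and knows the prior (Theorem 2). A mechanism that does not know the prior attains (1) in the limit (Theorem 4). Without exclusion, the optimum is $e^{-\lambda}$. For a log-concave density and $0<B<f(0)$, it is $e^{-f(0)}(ef(0)/B)^B$.

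The model of [16] requires both nonnegative payments and exact budget balance. Our upper bound requires neither, and our mechanism can keep either one. For $B=0$ it is impossible in general to keep both, because only lotteries over unanimous mechanisms then remain (Theorem 1 and Examples 2 and 3).

Two more results concern the nonexcludable model. Under log-concavity, conservative equal costs is exactly optimal for every $n$ among randomized mechanisms with nonnegative payments, and the extra welfare assumption of [16] is unnecessary (Theorem 3). For a divisible project with linear valuations, convex cost $K$ and capacity $\bar q$, the asymptotically optimal level $y$ solves $\int_y^{\bar q}dz/K(z)=\lambda$ when this integral converges (Theorem 5).

Earlier large-population results mostly impose weaker constraints. Mailath and Postlewaite [10] showed that provision fails under Bayesian incentives when the cost is proportional to $n$. Hellwig [7] showed that with a fixed cost, efficiency is attainable in the limit. Xi and Xie [17] obtained asymptotic efficiency in dominant strategies, with the budget balanced in expectation over types. Formula (1) gives the exact loss from requiring the budget to hold at every profile.

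Under ex post constraints, Ohseto [14], Serizawa [15] and Kuzmics and Steg [8] characterized deterministic mechanisms. Theorem 1 extends their binary-project conclusions to randomized mechanisms. Its two-agent case corresponds to the posted price theorem for bilateral trade of Hagerty and Rogerson [6]; see also [2].

The closest work on partial exclusion is by Guo, Goel, Wang, Yang and Babar [5], who let the mechanism delay access. For positive Lipschitz densities, they showed that the least expected total delay tends to

$$
r^*=\inf_a\frac{\Pr(v_i<a)}{a\Pr(v_i\ge a)}.
$$

Our curve (1) reaches $1$ exactly at $B=r^*$. Their result thus corresponds to its endpoint, and (1) gives the whole trade-off below it.

The proofs rest on three ideas.

*Moving the prior.* We deform the prior along an explicit path. Budget feasibility forces the probability of building to grow at a certain rate along the path, so it must have been small at the start. The argument does not need the building decision to be monotone in the reports.

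*Inflating the cost and taking a root.* We compute the probability that a random committee would unanimously agree to pay an inflated cost $M$, and we build with the $M$-th root of this probability. The root turns a mechanism for cost $M$ into one for cost $1$. It also turns an average over committee sizes into an approximate maximum, which is why no prior is needed.

*Filling the gap with exclusion.* Where the threat of not building raises too little, we raise the remainder by offering agents protection from exclusion. The price is selected with the exponential mechanism of McSherry and Talwar [11].

## 2 Model Description

There are $n$ risk-neutral agents with valuations $v_i\in[0,1]$, drawn i.i.d. from a prior $F$ with mean $\mu>0$. Atoms are allowed. For a distribution $G$, write $\overline G(a)=G([a,1])$. This function is upper semicontinuous.

A mechanism consists of measurable functions of the reported profile $v$:

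- $q(v)\in[0,1]$ is the probability of building;
- $x_i(v)\in[0,q(v)]$ is the probability that agent $i$ consumes the project;
- $p_i(v)\in\mathbb R$ is her expected payment.

Her utility is $u_i=v_ix_i-p_i$. The expected number of consumers is $\mathbb E\sum_i x_i$, and the expected welfare is $\mathbb E\sum_i u_i$.

**Definition 1 ($B$-feasible mechanism).** Let $B\ge0$. A mechanism is *$B$-feasible* if truthful reporting is a dominant strategy and, at every profile,

$$
u_i\ge0\ \text{ for all } i,\qquad \sum_i p_i\ge q,\qquad \sum_i(q-x_i)\le Bq.
$$

It is *exactly budget balanced* if $\sum_ip_i=q$ at every profile.

The last inequality says that, conditional on building, at most $B$ agents are excluded on average.

For a bounded measurable function $g$ of the profile, define

$$
R_i[g](v)=\int_0^{v_i}\bigl(g(v)-g(t,v_{-i})\bigr)\,dt,\qquad R[g]=\sum_iR_i[g].
$$

By Myerson's lemma [13], a mechanism is strategy-proof if and only if each $x_i$ is nondecreasing in $v_i$ and

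$$
p_i(v)=R_i[x_i](v)-u_i(0,v_{-i}).
$$

Individual rationality then amounts to $p_i\le R_i[x_i]$. If payments are also nonnegative, then $p_i=R_i[x_i]$.

We keep the notation $H,\lambda,\rho,\Psi$ from the introduction. Since $\mu>0$, $\lambda$ is finite. For $0\le\tau<\lambda$ and $0<a\le1$, put $\rho_a(\tau)=a/(e^{H(a)-\tau a}-1)$, read as $0$ when $H(a)=\infty$. Then $\rho=\sup_a\rho_a$. The inequality $H(a)\ge\lambda a$ and differentiation give

$$
\rho_a(\tau)\le\frac1{\lambda-\tau},\qquad \rho_a'=\rho_a(\rho_a+a).\tag{2}
$$

So $\rho$ is positive, nondecreasing and locally Lipschitz on $[0,\lambda)$. If $\lambda>0$, then $r^*=1/\rho(0)$, and if $\lambda=0$, then $r^*=0$. Hence $\Psi(F,B)=1$ if and only if $B\ge r^*$.

## 3 Characterizations and Bounds

### 3.1 Nonexcludable Mechanism Characterization

Let $\Delta=\{c\in\mathbb R^n_{\ge0}:\sum_i c_i=1\}$.

**Definition 2 (Unanimous mechanism [14]).** Given shares $c\in\Delta$, build if and only if $v_i\ge c_i$ for all $i$, and in that case charge each agent $c_i$. The *conservative equal costs mechanism* uses $c_i=1/n$.

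**Theorem 1.** *Consider a $0$-feasible, exactly budget balanced mechanism with nonnegative payments. There is a measure $\nu$ on $\Delta$, of mass at most $1$, such that for every $v\in[0,1]^n$,*

$$
\nu\{c:c_i<v_i\ \forall i\}\le q(v)\le\nu\{c:c_i\le v_i\ \forall i\}.
$$

In other words, up to ties, the mechanism either refuses to build or runs a unanimous mechanism drawn independently of the reports.

*Proof.* The function $q$ is nondecreasing and $R[q]=q$. Extend $q$ to $[0,\infty)^n$ by capping each report at $1$. Both properties persist. Since $R[q]\le q\sum_i v_i$, we have $q=0$ wherever $\sum_i v_i<1$.

For $t\in(0,\infty)^n$, let $g(t)=(\prod_j t_j)\int e^{-t\cdot v}q(v)\,dv$, which lies in $[0,1]$. Differentiation and Fubini's theorem give

$$
\partial_i g(t)=-\Bigl(\prod_j t_j\Bigr)\int e^{-t\cdot v}R_i[q](v)\,dv.
$$

Hence $\sum_i\partial_ig=-g$, so $g(t+s\mathbf 1)=e^{-s}g(t)$ for $s\ge0$.

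For $s>0$, define the positive measure

$$
\nu_s(dv)=s^ne^{-s(\sum_i v_i-1)}q(v)\,dv.
$$

Its mass $e^sg(s\mathbf 1)$ does not depend on $s$. Letting $s\to0$ shows that this mass is at most $1$. The measure is carried by $\{\sum_i v_i\ge1\}$, and

$$
\int e^{s(\sum_i v_i-1)/2}\,d\nu_s=2^n\nu_{s/2}\bigl([0,\infty)^n\bigr)\le2^n.
$$

So as $s\to\infty$, a subsequence converges weakly to a measure $\nu$ on $\Delta$. Along this subsequence,

$$
g(t)=e^sg(t+s\mathbf 1)=\prod_j(1+t_j/s)\int e^{-t\cdot v}\,d\nu_s\longrightarrow\int e^{-t\cdot c}\,d\nu(c).
$$

The right side is the transform that we would obtain by starting from the function $v\mapsto\nu\{c\le v\}$ in place of $q$. By uniqueness of Laplace transforms, the two functions agree almost everywhere.

Both functions are nondecreasing. Approaching $v$ from above through points of agreement gives the upper inequality. Approaching from below gives the lower one, which is trivial if some $v_i=0$. ∎

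### 3.2 An Upper Bound for Every Exclusion Allowance

**Theorem 2.** *For every $n$, $F$ and $B\ge0$, every $B$-feasible mechanism satisfies $\mathbb Eq\le\Psi(F,B)$. Its expected number of consumers is at most $n\Psi(F,B)$. Its expected welfare is at most $n\mu\Psi(F,B)+\sqrt n/2$.*

The proof uses a path of priors $G_\tau$ starting at $F$. At time $\tau$, each valuation is redrawn at rate $\rho(\tau)$ from a distribution $D_\tau$. We choose $D_\tau$ so that the probability of accepting any price $a$ grows at relative rate at least $a$.

**Lemma 1.** *Suppose $\lambda>0$, and let $I(\tau)=\int_0^\tau\rho$. There is a measurable family of distributions $D_\tau$ on $[0,1]$, for $0\le\tau<\lambda$, such that the distributions*

$$
G_\tau=e^{-I(\tau)}\left(F+\int_0^\tau e^{I(\sigma)}\rho(\sigma)D_\sigma\,d\sigma\right)\tag{3}
$$

*satisfy*

$$
\rho(\tau)\bigl(\overline D_\tau(a)-\overline G_\tau(a)\bigr)\ge a\,\overline G_\tau(a)\qquad\text{for all }a\in[0,1].\tag{4}
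$$

*Proof.* Define

$$
\varphi_\tau(c)=(\rho(\tau)+c)\,\overline F(c)e^{\tau c},\qquad \Phi_\tau(a)=\max_{a\le c\le1}\varphi_\tau(c).
$$

The maximum exists by upper semicontinuity. The definition of $\rho$ gives $\varphi_\tau(c)\le\rho(\tau)=\varphi_\tau(0)$. For $c>0$, equality holds exactly when $\rho_c(\tau)=\rho(\tau)$.

The function $\Phi_\tau$ is nonincreasing and left-continuous, and $\Phi_\tau(0)=\rho(\tau)$. So $\overline D_\tau=\Phi_\tau/\rho(\tau)$ defines a distribution. For each $a$, $\Phi_\tau(a)$ is locally Lipschitz in $\tau$, which gives measurability.

If $a=0$ or $\overline F(a)=0$, both sides of (4) vanish. Fix any other $a$, and let

$$
S(\tau)=\frac{\Phi_\tau(a)}{\rho(\tau)+a}.
$$

Inequality (4) says that $S(\tau)\ge\overline G_\tau(a)$, and this holds at $\tau=0$. We will show that $S'\ge aS$ almost everywhere.

Take $\tau>0$ at which $S$ and $\rho$ are differentiable. Let $b$ be the largest maximizer of $\varphi_\tau$ on $[a,1]$. We first claim that

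$$
\rho'(\tau)\le\rho(\tau)\bigl(\rho(\tau)+b\bigr).\tag{5}
$$

No $c>b$ has $\rho_c(\tau)=\rho(\tau)$, because such a $c$ would be a larger maximizer. Fix $\varepsilon>0$. By upper semicontinuity, $\rho_c(\tau)$ is bounded away from $\rho(\tau)$ over $c\in[b+\varepsilon,1]$. By (2), the functions $\rho_c$ are uniformly Lipschitz near $\tau$. Therefore $\rho=\sup_{c\le b+\varepsilon}\rho_c$ in a neighborhood of $\tau$. Now (2) gives $\rho'\le\rho(\rho+b+\varepsilon)$ at $\tau$, and (5) follows.

Next, for all $\sigma$,

$$
S(\sigma)\ge\frac{\rho(\sigma)+b}{\rho(\sigma)+a}\,\overline F(b)e^{\sigma b},
$$

with equality at $\sigma=\tau$. The two sides thus have the same derivative at $\tau$. Using (5),

$$
\frac{S'}{S}=b-\frac{(b-a)\rho'}{(\rho+a)(\rho+b)}\ge b-(b-a)=a.
$$

Hence $S'\ge aS=\Phi_\tau(a)-\rho S$ almost everywhere. On the other hand, (3) gives $\partial_\tau\overline G_\tau(a)=\Phi_\tau(a)-\rho\,\overline G_\tau(a)$. So $e^{I(\tau)}\bigl(S(\tau)-\overline G_\tau(a)\bigr)$ is nondecreasing, and therefore nonnegative. ∎

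Write $\mathbb E_\tau$ for expectation when the valuations are i.i.d. from $G_\tau$.

**Lemma 2.** *Suppose $\lambda>0$. Let $q,x_1,\dots,x_n$ be bounded and measurable. Assume that $0\le x_i\le q$, that $x_i$ is nondecreasing in $v_i$, and that $\sum_i(q-x_i)\le Bq$. Then $y(\tau)=\mathbb E_\tau q$ is locally absolutely continuous on $[0,\lambda)$, and almost everywhere*

$$
y'\ge\mathbb E_\tau\sum_iR_i[x_i]-B\rho y.
$$

*Proof.* Let $Q_i(t)=\mathbb E_\tau q(t,v_{-i})$ and $X_i(t)=\mathbb E_\tau x_i(t,v_{-i})$. Substitute (3) into the $n$-fold product measure, and split the resulting integral according to which coordinate has the latest time $\sigma$. This shows that $y$ is locally absolutely continuous and satisfies the product rule

$$
y'=\rho\sum_i\int Q_i\,d(D_\tau-G_\tau)\quad\text{almost everywhere}.
$$

Write $Q_i=X_i+(Q_i-X_i)$. The second part is nonnegative, so

$$
\sum_i\int(Q_i-X_i)\,d(D_\tau-G_\tau)\ge-\sum_i\int(Q_i-X_i)\,dG_\tau\ge-By.
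$$

For the first part, we claim that every bounded nondecreasing $X\ge0$ satisfies

$$
\rho\int X\,d(D_\tau-G_\tau)\ge\int\left(tX(t)-\int_0^tX\right)dG_\tau(t).
$$

For the indicator of $[a,1]$, this is (4). For the indicator of $(a,1]$, it follows by taking limits. Every $X$ is a nonnegative mixture of such indicators, and both sides are linear in $X$. For $X=X_i$, the right side equals $\mathbb E_\tau R_i[x_i]$. ∎

*Proof of Theorem 2.* If $\lambda=0$, then $\Psi=1$ and the first claim is trivial. Otherwise, $\sum_iR_i[x_i]\ge\sum_ip_i\ge q$, so Lemma 2 gives $y'\ge(1-B\rho)y$. Since $y\le1$,

$$
\mathbb Eq=y(0)\le\exp\left(-\int_0^\tau(1-B\rho)\right)\qquad\text{for every }\tau<\lambda.
$$

As $\rho$ is nondecreasing, the infimum of the right side is $\Psi(F,B)$.

The bound on consumers follows from $x_i\le q$. Finally, welfare is at most

$$
\mathbb E\Bigl[q\sum_iv_i\Bigr]\le n\mu\,\mathbb Eq+\mathbb E\Bigl|\sum_i v_i-n\mu\Bigr|\le n\mu\Psi(F,B)+\frac{\sqrt n}2.\qquad∎
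$$

### 3.3 Nonexcludable Public Project Analysis

The next theorem is exact for every population size. Its assumption holds whenever $F$ has a log-concave density [1].

**Theorem 3.** *Let $n\ge2$, and suppose that $F$ has no atoms and $\overline F$ is log-concave. The conservative equal costs mechanism maximizes the expected number of consumers among all $0$-feasible mechanisms. It maximizes the expected welfare among all $0$-feasible mechanisms with nonnegative payments.*

*Proof.* Let $c=1/n$. If $\overline F(c)=0$, then $\sum_i v_i<1$ almost surely, and no feasible mechanism builds. So assume $\overline F(c)>0$.

Let $h\ge0$ be a subgradient of the convex function $H$ at $c$, and put $\kappa=\overline F(c)e^{hc}$. Then $\overline F(t)\le\kappa e^{-ht}$ on $[0,1]$. Let $E_h$ be the distribution on $[0,1]$ with $\overline E_h(t)=e^{-ht}$. By decomposition into indicators, $\int g\,dF\le\kappa\int g\,dE_h$ for every bounded nondecreasing $g\ge0$.

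When $B=0$, the function $q$ is nondecreasing in every coordinate. We apply the last inequality one coordinate at a time, and then apply Theorem 2 to the prior $E_h$:

$$
\mathbb Eq\le\kappa^n\int q\,dE_h^{\otimes n}\le\kappa^ne^{-h}=\overline F(c)^n.
$$

This proves the first claim.

For welfare, let $w(t)=\mathbb E[v_i-t\mid v_i\ge t]$ wherever $\overline F(t)>0$. Extending $\overline F$ by zero beyond $1$, we have $w(t)=\int_0^\infty\overline F(t+s)/\overline F(t)\,ds$. Log-concavity therefore shows that $w$ is nonincreasing and that $\gamma:=1-hw(c)\ge0$.

Also $w'=wH'-1$ almost everywhere. Since $w$ is nonincreasing, on both sides of $c$ we get

$$
w(t)-w(c)\le w(c)\bigl(H(t)-H(c)\bigr)-(t-c).
$$

Writing $d=H(t)-H(c)-h(t-c)$, this gives

$$
w(t)+\gamma(t-c)\le w(c)(1+d)\le w(c)e^{d}.
$$

Multiplying by $\overline F(t)$ yields

$$
\mathbb E(v_i-t)_++\gamma(t-c)\overline F(t)\le w(c)\,\kappa e^{-ht}.\tag{6}
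$$

This also holds trivially when $\overline F(t)=0$.

With nonnegative payments, $p_i=R_i[q]$. For fixed $v_{-i}$, the function $q(\cdot,v_{-i})$ is a nonnegative mixture of indicators of $[t,1]$ and $(t,1]$. For each such indicator, the left side of (6) is the expectation over $v_i$ of $u_i+\gamma(p_i-cq)$. The right side is $w(c)\kappa$ times its integral against $E_h$. Averaging over $v_{-i}$, and comparing the other $n-1$ coordinates with $E_h$ as before, gives

$$
\mathbb E\bigl[u_i+\gamma(p_i-cq)\bigr]\le w(c)\,\kappa^n\int q\,dE_h^{\otimes n}\le w(c)\overline F(c)^n.
$$

Sum over $i$ and use $\sum_i p_i\ge q$. Welfare is at most $nw(c)\overline F(c)^n$, which is the welfare of conservative equal costs. ∎

## 4 Mechanism Design via Random Committees

We now show that Theorem 2 is asymptotically tight for every prior.

**Theorem 4.** *Fix $B\ge0$. For all $n\ge n_0(B)$, there is an anonymous $B$-feasible mechanism with nonnegative payments that does not depend on the prior, such that for every $F$, as $n\to\infty$,*

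$$
\mathbb Eq\to\Psi(F,B),\qquad\frac1n\mathbb E\sum_ix_i\to\Psi(F,B),\qquad\frac1n\mathbb E\sum_iu_i\to\mu\Psi(F,B).
$$

*For every outcome of its randomization, the mechanism is individually rational, covers the cost of building, and excludes at most $\lceil B\rceil$ agents from a built project. One can take $n_0(0)=1$.*

*If one designated agent may receive money, there is an exactly budget balanced variant with the same limits.*

We have not tried to make $n_0(B)$ small for $B>0$.

### 4.1 The Building Rule

Let $M=\sqrt n$. The index $m$ ranges over the integers with $M\le m\le n$. Put

$$
a_m=\frac Mm,\qquad k_m(v)=|\{i:v_i\ge a_m\}|,\qquad U_m(v)=\binom{k_m(v)}m\Big/\binom nm.
$$

Thus $U_m$ is the probability that a uniformly random committee of $m$ agents would unanimously agree to split the cost $M$ equally. For a fixed committee, applying $R$ to the indicator of agreement multiplies it by $M$. By linearity, $R[U_m]=MU_m$.

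Let $C=1$ if $B=0$. If $B>0$, let $C=1+n^{-1/9}$ and take $n\ge4$. In both cases $C\le\min\{2,M\}$.

**Definition 3 (Building rule).** For $r>0$, let

$$
Z_r(v)=\frac1n\sum_m\left(1+\frac{Ba_m}r\right)^mU_m(v),\qquad Z(v)=\frac1n\sum_mU_m(v).
$$

If $Z(v)=0$, set $q(v)=0$. Otherwise set

$$
q(v)=\exp\left(\frac1M\int_0^C\min\{0,\ln Z_r(v)\}\,dr\right).
$$

For $B=0$, the rule is simply $q=Z^{1/M}$. In general, $q$ is nondecreasing in every report, $Z_r\ge Z$, and $R[Z_r]=MZ_r$.

Fix a profile with $q(v)>0$. Let $A=\{r\in(0,C]:Z_r(v)\le1\}$, and write $|A|$ for its length. The next lemma says that the threat of not building raises at least $|A|$, conditional on building.

**Lemma 3.** *There are $\alpha_i\in[0,2/M]$ with $\sum_i\alpha_i=|A|$ and $R_i[q](v)\ge\alpha_iq(v)$.*

*Proof.* Let $v'=(t,v_{-i})$ with $t\le v_i$. Then

$$
\frac{q(v')}{q(v)}\le\exp\left(\frac1M\int_A\ln\frac{Z_r(v')}{Z_r(v)}\,dr\right)\le1-\frac1M\int_A\left(1-\frac{Z_r(v')}{Z_r(v)}\right)dr.
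$$

The second step is the weighted inequality of arithmetic and geometric means. The leftover weight $1-|A|/M\ge0$ is placed on the number $1$.

Integrating over $t\in[0,v_i]$ gives $R_i[q](v)\ge\alpha_iq(v)$, where

$$
\alpha_i=\frac1M\int_A\frac{R_i[Z_r](v)}{Z_r(v)}\,dr.
$$

The claims about $\alpha_i$ follow from $0\le R_i[Z_r]\le Z_r$ and $R[Z_r]=MZ_r$. ∎

### 4.2 The Exclusion Rule

If $B=0$, set $e_i=0$. For the rest of this subsection, let $B>0$. Constants in $O(\cdot)$ depend only on $B$. Put

$$
L=n^{1/4},\qquad N=n^{1/8},\qquad\delta=(2+B)N/L,
$$

and assume that $L>B$.

Suppose we spread the exclusion allowance over the agents who reject the price $a_m$. The agents who accept it then pay about $Ba_mk_m/(n-k_m)$ in total for protection. Accordingly, define the scores and weights

$$
s_m(v)=\min\left\{2,\frac{Ba_mk_m(v)}{n-k_m(v)+L}\right\},\qquad\pi_m(v)=\frac{e^{Ns_m(v)}}{\sum_je^{Ns_j(v)}}.
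$$

**Definition 4 (Exclusion rule).** Write $v^i=(0,v_{-i})$. Conditional on building, agent $i$ is excluded with probability

$$
e_i(v)=e^{-\delta}\sum_m\pi_m(v^i)\,\frac{B}{n-k_m(v^i)+L}\,\mathbf 1[v_i<a_m].
$$

This probability is nonincreasing in $v_i$ and is at most $B/L$. Define

$$
\beta_i=\int_0^{v_i}\bigl(e_i(t,v_{-i})-e_i(v)\bigr)\,dt\in[0,B/L].
$$

**Lemma 4.** *At every profile, $\sum_ie_i\le B$. If $q(v)>0$, then $\sum_i\beta_i\ge C-|A|-O(n^{-1/8}\ln n)$.*

*Proof.* Replacing $v_i$ by $0$ lowers $k_m$ by at most one. Moreover,

$$
\frac{Ba_m(k-1)}{n-k+1+L}\ge\left(1-\frac1L\right)\frac{Ba_mk}{n-k+L}-\frac BL.
$$

Hence $0\le s_m(v)-s_m(v^i)\le(2+B)/L$, and so

$$
e^{-\delta}\le\frac{\pi_m(v^i)}{\pi_m(v)}\le e^\delta.
$$

If $v_i<a_m$, then $k_m(v^i)=k_m(v)$. Therefore

$$
\sum_ie_i(v)\le\sum_m\pi_m(v)\frac{B(n-k_m(v))}{n-k_m(v)+L}\le B.
$$

If $v_i\ge a_m$, then $k_m(v^i)=k_m(v)-1$. Therefore

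$$
\sum_i\beta_i=e^{-\delta}\sum_m\sum_{i:v_i\ge a_m}\frac{\pi_m(v^i)\,Ba_m}{n-k_m(v)+1+L}\ge e^{-2\delta}\left(1-\frac1L\right)\sum_m\pi_m(v)s_m(v).
$$

The entropy of $\pi(v)$ is at most $\ln n$, so $\sum_m\pi_ms_m\ge\max_ms_m-(\ln n)/N$. It remains to bound the largest score from below.

Suppose $Z_r(v)>1$ for some $r\le C$. Then $(1+Ba_m/r)^mU_m>1$ for some $m$. For this $m$ we have $k_m\ge m$, and hence $a_mk_m\ge M=L^2$. Since $U_m\le(k_m/n)^m$, we also have $(1+Ba_m/r)k_m>n$. Together these give

$$
\frac{n-k_m+L}{Ba_mk_m}<\frac1r+\frac1{BL},
$$

and so $s_m\ge r-4/(BL)$.

Because $Z_r$ is nonincreasing in $r$, the set $\{r\in(0,C]:Z_r(v)>1\}$ is an initial interval of length $C-|A|$, possibly empty. Thus $\max_ms_m\ge C-|A|-4/(BL)$. ∎

### 4.3 Feasibility and Performance

*Proof of Theorem 4.* Set $x_i=q(1-e_i)$ and $p_i=R_i[x_i]$. Each $x_i$ is nondecreasing in $v_i$. So the mechanism is strategy-proof and individually rational, with nonnegative payments. It is anonymous, and it meets the exclusion constraint by Lemma 4.

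To run it, build with probability $q(v)$. If the project is built, draw an excluded set with marginals $e_i$ and size at most $\lceil B\rceil$, using systematic sampling [9]. Concretely, place intervals of lengths $e_i$ end to end, and exclude the agents whose intervals meet a uniformly shifted copy of $\mathbb Z$. Charge each consumer $p_i/x_i\le v_i$, and charge nobody else.

*The cost is covered.* If $B=0$, then $|A|=1$, and Lemma 3 gives $\sum_ip_i/q\ge1$. Now let $B>0$. For $v'=(t,v_{-i})$,

$$
x_i(v)-x_i(v')=\bigl(1-e_i(v')\bigr)\bigl(q(v)-q(v')\bigr)+q(v)\bigl(e_i(v')-e_i(v)\bigr).
$$

Integrating over $t\in[0,v_i]$ and using Lemma 3,

$$
\frac{p_i}{x_i}\ge\frac{p_i}q\ge\ell_i:=\left(1-\frac BL\right)\alpha_i+\beta_i.
$$

By Lemmas 3 and 4, $\sum_i\ell_i\ge C-O(n^{-1/8}\ln n)$. Each $\ell_i$ is $O(n^{-1/4})$. After removing any $\lceil B\rceil$ agents, the others therefore pay at least

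$$
1+n^{-1/9}-O(n^{-1/8}\ln n).
$$

This is at least $1$ for $n\ge n_0(B)$, uniformly over profiles.

*The probability of building.* Draw one infinite i.i.d. sequence of valuations, and run the $n$-agent mechanism on its first $n$ terms. By the Glivenko–Cantelli theorem, almost surely the fraction of valuations that are at least $a$ tends to $\overline F(a)$, simultaneously for all $a$. We work on this event.

Fix $a\in(0,1]$ with $\overline F(a)>0$, and take $m=\lceil M/a\rceil$. Then $a_m\le a$, $a_m\to a$ and $m/n\to0$. For large $n$, we have $k_m>m$ and $U_m\ge((k_m-m)/n)^m$. Keep only this term in $Z_r$ or $Z$, use $(\ln n)/M\to0$, and then take the infimum over $a$. For every $r>0$, this gives

$$
\limsup_n\frac{-\ln Z_r}M\le\theta(r):=\inf_{0<a\le1}\frac{H(a)-\ln(1+Ba/r)}a,\qquad\limsup_n\frac{-\ln Z}M\le\lambda.\tag{7}
$$

Since $Z_r\ge Z$, the second inequality eventually bounds $(-\ln Z_r)_+/M$ uniformly in $r$. As $C\to1$, the reverse Fatou lemma gives

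$$
\limsup_n(-\ln q)\le\int_0^1\theta(r)_+\,dr.
$$

We have $\theta(r)\le\lambda$. For $0\le\tau<\lambda$,

$$
\tau\le\theta(r)\iff e^{H(a)-\tau a}-1\ge\frac{Ba}r\ \text{ for all }a\iff B\rho(\tau)\le r.
$$

By Fubini's theorem,

$$
\int_0^1\theta(r)_+\,dr=\int_0^\lambda\bigl(1-B\rho(\tau)\bigr)_+\,d\tau.
$$

Hence $\liminf_n q\ge\Psi(F,B)$ almost surely. The same argument applies if a fixed finite number of reports are replaced by $0$. Fatou's lemma and Theorem 2 now give $\mathbb Eq\to\Psi(F,B)$.

*The two objectives.* We have $\sum_ix_i\ge(n-B)q$. Also,

$$
u_i=\int_0^{v_i}x_i(t,v_{-i})\,dt\ge v_i\bigl(1-Bn^{-1/4}\bigr)\,q(0,v_{-i}).
$$

By independence and anonymity, welfare per capita is at least $\mu(1-Bn^{-1/4})\,\mathbb Eq(0,v_{-1})$. Together with Theorem 2, these bounds give the other two limits.

*Exact budget balance.* We use the standard device of a sink agent [3, 4]. Replace one designated agent's report by $0$, and give her the realized surplus. Her report has no effect and her utility is nonnegative. The other agents' incentives are unchanged, and so are the three limits. ∎

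### 4.4 Divisible Projects

Now consider a nonexcludable project that can be supplied at any finite level $q\in[0,\bar q]$, where $0<\bar q\le\infty$. Agent $i$ has utility $v_iq-p_i$. The cost $K:[0,\infty)\to[0,\infty)$ is convex, with $K(0)=0$ and $K(q)>0$ for $q>0$.

A mechanism is *feasible* if it is strategy-proof and individually rational, and $\sum_ip_i\ge K(q)$ at every profile. Randomized mechanisms are covered, because replacing a random level by its mean preserves utilities and cannot raise the expected cost. Define

$$
T(y)=\int_y^{\bar q}\frac{dz}{K(z)},\qquad Y(t)=\sup\{y\in(0,\bar q):T(y)\ge t\}.
$$

Convexity gives $T(0+)=\infty$, so $Y(t)\in(0,\infty]$ is well defined.

**Theorem 5.** *For every $n$ and $F$, every feasible mechanism has $\mathbb Eq\le Y(\lambda)$. Every sequence of feasible mechanisms has $\limsup_n\frac1n\mathbb E\sum_iu_i\le\mu Y(\lambda)$. A sequence of deterministic, anonymous, prior-free feasible mechanisms with nonnegative payments attains both bounds in the limit, for every $F$.*

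In particular, with unlimited capacity, the optimal expected provision stays bounded as $n\to\infty$ if and only if $\lambda>0$ and $\int_1^\infty dz/K(z)<\infty$.

*Proof.* For the upper bounds, assume $Y(\lambda)<\infty$, so that $T$ is finite on $(0,\bar q)$. Feasibility implies $K(q(v))\le nq(v)$. Since $K(z)/z$ is nondecreasing, $K(z)\le nz$ for all $z\le q(v)$. Integrating $1/K$ gives

$$
q(v)\le ze^{nT(z)}\qquad\text{for every }z\in(0,\bar q).\tag{8}
$$

In particular, $q$ is bounded.

If $\lambda=0$, the bound on $\mathbb Eq$ is just the capacity. Otherwise, Lemma 2 with $B=0$ and Jensen's inequality give

$$
y'\ge\mathbb E_\tau K(q)\ge K(y).
$$

If $y(0)>0$, it follows that $T(y(0))\ge\tau$ for every $\tau<\lambda$. So $y(0)\le Y(\lambda)$.

For welfare, fix $\varepsilon>0$ and choose $z$ with $T(z)<2\varepsilon^2$. By (8) and Hoeffding's inequality,

$$
\frac1n\mathbb E\sum_iu_i\le\mathbb E\Bigl[q\cdot\frac1n\sum_i v_i\Bigr]\le(\mu+\varepsilon)Y(\lambda)+ze^{n(T(z)-2\varepsilon^2)}.
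$$

Let $n\to\infty$ and then $\varepsilon\to0$.

For the construction, let $b_n$ be the largest $b\le\min\{\bar q,n\}$ such that $K$ is $M$-Lipschitz on $[0,b]$. Then $b_n\uparrow\bar q$. For the finitely many $n$ with $b_n=0$, supply nothing. Otherwise, define $T_n$ and $Y_n$ like $T$ and $Y$, with capacity $b_n$. Set

$$
q=\psi(Z),\qquad p_i=R_i[q],\qquad\text{where }\ \psi(z)=Y_n\left(\frac{-\ln z}M\right),\quad\psi(0)=0.
$$

The inverse of $\psi$ is $y\mapsto e^{-MT_n(y)}$, whose derivative is $Me^{-MT_n(y)}/K(y)$. The logarithmic derivative of the latter is $(M-K'(y))/K(y)\ge0$ almost everywhere. So $\psi$ is increasing and concave, with $\psi'(z)=K(\psi(z))/(Mz)$. Wherever $Z>0$, concavity gives

$$
R[q]\ge\psi'(Z)R[Z]=\psi'(Z)MZ=K(q).
$$

Where $Z=0$, both the payments and the cost vanish. The mechanism is therefore feasible.

For each $t>0$, we have $Y_n(t)\uparrow Y(t)$, and $Y(t)\to Y(\lambda)$ as $t\downarrow\lambda$. By (7), $\liminf_nq\ge Y(\lambda)$ almost surely, also when one report is replaced by $0$. Fatou's lemma and $u_i\ge v_iq(0,v_{-i})$ finish the proof. ∎

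## 5 Examples

**Example 1 (Log-concave priors).** Suppose $F$ has a log-concave density $f$, and let $f(0)$ denote its right limit at $0$. Then $H$ is convex, so $\lambda=\lim_{a\to0}H(a)/a=f(0)$. Letting $a\to0$ shows that the bound in (2) is tight, so $\rho(\tau)=1/(\lambda-\tau)$. Hence

$$
\Psi(F,B)=\begin{cases}e^{-\lambda}(e\lambda/B)^B,&0<B<\lambda,\\[2pt]1,&B\ge\lambda.\end{cases}
$$

For integer $B$, compare this with serial cost sharing restricted to coalitions of size at least $n-B$. That mechanism builds if, for some $j\le B$, at least $n-j$ agents accept the share $1/(n-j)$. Its probability of building tends to $\Pr(\mathrm{Poisson}(\lambda)\le B)$. The optimum is exactly the Chernoff bound on this probability.

| Density | $B$ | Restricted serial cost sharing | Optimum |
|---|---|---|---|
| $1$ | 0 | 0.368 | 0.368 |
| $1$ | 1 | 0.736 | 1 |
| $2(1-t)$ | 0 | 0.135 | 0.135 |
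| $2(1-t)$ | 1 | 0.406 | 0.736 |
| $2(1-t)$ | 2 | 0.677 | 1 |

**Example 2 (A gain with three agents).** Let $B=0$, and let the valuations be $0$ or $3/4$ with equal probability. A unanimous mechanism that ever builds under this prior needs at least two paying agents. By Theorem 1, nonnegative payments and exact budget balance therefore limit the probability of building to $1/4$, for every $n$.

Now take $n=3$. Build with probability $1$ if all three reports are at least $3/4$, with probability $5/9$ if exactly two are, and never otherwise. In the first case, $R[q]=3\cdot\frac34\cdot\frac49=1$. In the second, $R[q]=\frac32q$. This mechanism is $0$-feasible and builds with probability $1/3$. As $n\to\infty$, the optimum tends to $2^{-4/3}\approx0.397$.

**Example 3 (An unknown prior).** Let $B=0$, and fix $\varepsilon,\eta\in(0,1)$ and an integer $J$. Under the prior $F_j$, for $1\le j\le J$, a valuation equals $\eta^j$ with probability $e^{-\varepsilon\eta^j}$ and is $0$ otherwise. Each $F_j$ has $\lambda=\varepsilon$. So the mechanism of Theorem 4 builds with limiting probability $e^{-\varepsilon}$ under all of them.

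A unanimous mechanism with $m$ positive shares can build under $F_j$ only if $m\eta^j\ge1$, and then with probability at most $e^{-\varepsilon m\eta^j}$. All such $j$ except the largest satisfy $m\eta^j\ge1/\eta$. Average over $j$ and apply Theorem 1. For every $n$, each exactly budget balanced mechanism with nonnegative payments builds with probability at most $1/J+e^{-\varepsilon/\eta}$ under some $F_j$. For suitable parameters, this is arbitrarily close to $0$ while $e^{-\varepsilon}$ is arbitrarily close to $1$.

**Example 4 (Power costs).** Take the uniform prior, unlimited capacity, and $K(q)=q^{1+1/d}/(1+1/d)$ for a positive integer $d$. The divisible version of conservative equal costs [12, 15] supplies the smallest level demanded under equal shares, which is $(n\min_iv_i)^d$. Its expectation tends to $d!$.

Here $T(y)=(d+1)y^{-1/d}$ and $\lambda=1$, so Theorem 5 gives the optimum $(d+1)^d$. Conservative equal costs is optimal for a binary project under this prior. For a divisible project, it supplies half of the optimal level when the cost is quadratic, and an arbitrarily small fraction as $d$ grows.
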